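\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Optimal convergence rates of vector-valued regression\\ with a convex Lipschitz loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $m$-th derivative of a $\C^k$ conditional mean on $\RR^d$ can be estimated at Stone's rate $n^{-\frac{k-m}{2k+d}}$ whatever the dimension $D$ of the target, as long as the total noise variance is bounded. We ask whether this remains true when $f(x)\in\RR^D$ minimizes a conditional expected loss, as a conditional median does. We assume that the loss is convex and Lipschitz, that its conditional expectation grows at least quadratically near $f(x)$, and that $f$ is bounded in $\C^k$. Nothing else is assumed about the conditional laws.
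For $D=1$, Stone's rate is attainable for every such loss. For every $2\le D\le\infty$, we prove that the optimal rate for the worst loss is
\[
n^{-\frac{k-m}{\max\{2k+d,\;2d\}}}.
\]
The lower bound holds already for least absolute deviations with two varying coefficients, when the linear model may be misspecified. The upper bound is attained by a one-pass algorithm, with constants independent of $D$. On a regular grid with $d\ne2k$ the bounds match up to constants, including their dependence on the failure probability. For uniform random sites, or for $d=2k$, they match up to logarithmic factors.
We also show that, under the same assumptions, the conditional geometric median cannot be estimated at Stone's rate if $D\ge2$ and $d>4k$.
\end{abstract}

\section{Introduction}

Suppose that we observe pairs $\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\RR^d$, and that $f(x)$ is a location parameter of the law of the response at $x$. Given a point $\xi$ and a differential operator $L=\sum_{|\alpha|\le m}c_\alpha\partial^\alpha$ of degree $m$, we wish to estimate
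\[
T(f)=L[f](\xi).
\]
When $f\in\C^k$ is a scalar conditional mean, Stone \cite{stone} showed that the optimal rate is $n^{-\frac{k-m}{2k+d}}$ and that local polynomial regression attains it. Aizenbud and Sober \cite{AS} obtained this rate for $f:\RR^d\to\RR^D$ with constants free of $D$, for noise whose total variance stays bounded. They also made the role of the failure probability explicit. See \cite[Appendix D]{HKM} for related bounds. Thus, for the mean, the dimension of the target does not affect the rate.

Many location parameters are not means. They have the form
\begin{equation}\label{eq:f}
f(x)=\argmin_{q\in\RR^D}F_x(q),\qquad F_x(q)=\EE\big(\ell(q,Y)-\ell(0,Y)\mid X=x\big),
\end{equation}
for a loss $\ell$ that is convex and Lipschitz in $q$. The loss $\|y-q\|$ gives the conditional geometric median. The least absolute deviations (LAD) loss
\begin{equation}\label{eq:lad}
\ell(q,y)=|b-\ip aq|,\qquad y=(a,b)\in\RR^D\times\RR,\quad\|a\|\le1,
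\end{equation}
gives the coefficients of the best linear predictor of $b$ from $a$ at $x$. In contextual stochastic optimization, $f(x)$ is the best decision in the context $x$. The usual estimator is the local polynomial M-estimator
\begin{equation}\label{eq:lpm}
\pi^*\in\argmin_{\pi\in\Pi_{k-1}^{d\to D}}\ \sum_{i:\,x_i\in W}\ell(\pi(x_i),y_i),
\end{equation}
where $W\ni\xi$ is a cube of side $h$ and $\Pi_{k-1}^{d\to D}$ denotes the $\RR^D$-valued polynomials of degree at most $k-1$.

Chaudhuri \cite{chaudhuri} proved that \eqref{eq:lpm} attains Stone's rate for scalar quantiles. Local and spline methods have since been studied for varying coefficients \cite{kim}, geometric medians and quantiles \cite{CCZ,CC}, general estimating equations \cite{ATW} and decision problems \cite{BK}. These works assume more than smoothness of $f$: for instance, that the errors are identically distributed, that they have a bounded density, or that the conditional law varies regularly with $x$. Hong, Huang and Li \cite{HHL} give a lower bound for decision rules built from non-negative weights. For the mean, smoothness of $f$ and a bound on the noise level suffice. It is therefore natural to ask for the optimal rate in \eqref{eq:f} under the corresponding assumptions, and whether it depends on $D$.

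The main result of this work answers this question for the worst loss. As a bound on the noise level we take the usual quadratic growth of $F_x$ near its minimizer. The optimal exponent then changes exactly once as $D$ grows. It is $\frac{k-m}{2k+d}$ for $D=1$, and
\[
\frac{k-m}{\max\{2k+d,\,2d\}}\qquad\text{for all }2\le D\le\infty .
\]
So a Lipschitz function of three variables with values in the plane is already polynomially harder to estimate than a scalar one. The loss \eqref{eq:lad} with $D=2$ is a worst case, and for it the estimator \eqref{eq:lpm} of $f(\xi)$ is suboptimal for every $k$ and $d$. Stone's rate also fails for the geometric median when $d>4k$, although for that loss we do not determine the exact exponent.

The reason for the change is geometric. On the line, the minimizer of an average of convex functions lies between their minimizers. In the plane it can be far from all of them. The two functions
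\[
\tfrac12\|q-(\Delta,\pm\Delta^2)\|^2+|q_2\mp\Delta q_1|
\]
have minimizers $2\Delta^2$ apart, yet their average is minimized at the origin. A $\C^k$ function can oscillate by $n^{-k/d}$ between neighbouring sites. Such an oscillation in one coordinate can therefore hide a shift of $n^{-k/(2d)}$ in the other.

The rate $n^{-k/(2d)}$ is familiar from the work of Birg\'e and Massart \cite{BM}. For fixed $D$ and $d>2k$, entropy arguments of their kind give it as an upper bound on the integrated error of the global empirical risk minimizer. In the classical models it is slower than the optimal rate. Its square also appears as a minimax regret when the regression function lies outside the class \cite{RST}. We show that for vector targets it is optimal among all estimators, even though $f$ belongs to the class. To our knowledge this lower bound is new, as is an upper bound that is point-wise, covers derivatives, is free of $D$ and is sharp in the failure probability.

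Several tools are borrowed. Gradient steps on a dyadic expansion come from online regression \cite{GG,LGW}, restarts with shrinking radii from stochastic optimization \cite{HK}, and Lemma \ref{lem:drift} is a variant of Hajek's drift bound \cite{hajek}. Hiding a parameter behind a rough function is the idea of the lower bounds for variance estimation on a grid \cite{WBCL} and, through small clusters of sites, under random design \cite{SGWH}. The bound for the geometric median uses the second moment method familiar from quadratic functionals, where the threshold $d=4k$ also occurs (see \cite{BR} for $d=1$).

\section{Algorithm description}\label{sec:alg}

Let $\psi(q,y)$ be a subgradient of $\ell(\cdot,y)$ at $q$, and let $\mu$ be the growth constant of Section \ref{sec:assumptions}. The algorithm maintains a polynomial $\pi$ within distance $R$ of $f$ on the window $W$, and halves $R$ repeatedly. To do so it estimates $f-\pi$ at a few nodes and interpolates.

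Let $M=\binom{d+k-1}{d}$. Fix $M$ nodes in the open unit cube at which interpolation by polynomials of degree at most $k-1$ is uniquely solvable. Let $\Lambda\ge1$ be their Lebesgue constant, that is, the sup-norm of the interpolation operator. Map the nodes to $W$ by scaling and translation. The \emph{blocks} are the $M$ cubes of side $\beta h$ centred at the nodes. The constants $\beta$, $A$ and $C_2$ of this section depend only on $k,d$ and are fixed in Section \ref{sec:upper}.

Near a node we fit a constant together with small corrections on many scales. The corrections absorb the oscillations of $f$ and are then discarded. For $0\le j\le J$, partition a block $B$ into $2^{jd}$ dyadic cubes $Q$ of side $h_j=2^{-j}\beta h$, with centres $x_Q$. Write $j(Q)$ for the generation of $Q$. The fitted function is
\begin{equation}\label{eq:w}
w(x)=\theta+\sum_{Q}\sum_{|\alpha|<k}v_{Q,\alpha}\,e_{Q,\alpha}(x),\qquad e_{Q,\alpha}(x)=\Big(\frac{x-x_Q}{h_{j(Q)}}\Big)^{\alpha}\mathbf 1_Q(x),
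\end{equation}
with $\theta,v_{Q,\alpha}\in\RR^D$. The coefficients of generation $j$ are confined to a ball of radius $r_j$, where $r_0=C_2\beta R$ and $r_j=C_2h_j^k$ for $j\ge1$. For a pass over $N$ samples we set
\begin{equation}\label{eq:par}
\rho=\frac{R}{20\Lambda},\qquad S=\sum_{j=0}^J2^{jd/2}r_j,\qquad\lambda_j=\frac{4M\,2^{jd/2}r_jS}{\rho^2},\qquad\eta=\frac{8R^2}{\mu\rho^2N}.
\end{equation}
We write $\operatorname{Proj}_r$ for the projection onto the ball of radius $r$ around the origin.

\begin{algorithm}[H]
\caption{Multiscale gradient pass}\label{alg:pass}
\begin{algorithmic}[1]
\State {\bfseries Input:} a block $B$, a polynomial $\pi$, a radius $R$, a depth $J$, and $N$ samples with sites in $B$.
\State {\bfseries Output:} an estimate of $(f-\pi)(x_B)$.
\State Set $\theta$ and all $v_{Q,\alpha}$ to zero.
\For{$i=1,\dots,N$}
\State $\psi_i\gets\psi(\pi(x_i)+w(x_i),y_i)$, with $w$ as in \eqref{eq:w}.
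\State $\theta\gets\operatorname{Proj}_R(\theta-\eta\psi_i)$.
\State $v_{Q,\alpha}\gets\operatorname{Proj}_{r_{j(Q)}}\big(v_{Q,\alpha}-\eta\lambda_{j(Q)}e_{Q,\alpha}(x_i)\psi_i\big)$ for all $Q\ni x_i$ and $|\alpha|<k$.
\EndFor
\State\Return $\theta$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Vector-valued regression with a convex loss}\label{alg:main}
\begin{algorithmic}[1]
\State {\bfseries Input:} the sample, a bandwidth $h$ and a depth $J$.
\State {\bfseries Output:} $\widehat T_n\in\RR^D$, an estimate of $L[f](\xi)$.
\State $\pi\gets0$, \ $R\gets1$.
\While{$R\ge Ah^k$}
\State In each block $B$, run Algorithm \ref{alg:pass} on the next $\lfloor n_BAh^k/(2R)\rfloor$ unused samples, where $n_B$ is the number of sites in $B$. Call the result $\theta_B$.
\State Add to $\pi$ the polynomial that takes the value $\theta_B$ at $x_B$ for every $B$.
\State $R\gets R/2$.
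\EndWhile
\State\Return $\widehat T_n=L[\pi](\xi)$.
\end{algorithmic}
\end{algorithm}

The fractions $Ah^k/(2R)$ sum to at most one, so no sample is used twice. With the depth chosen below, a sample costs one subgradient evaluation and $\OO(D\log n)$ operations.

\section{Main Results}

\subsection{Sampling assumptions and notations}\label{sec:assumptions}

Let $0\le m<k$ be integers, $U=[0,1]^d$ and $\xi\in U$. We assume $c_\alpha\neq0$ for some $|\alpha|=m$. For $h\le1$, the window $W$ is any cube of side $h$ with $\xi\in W\subset U$. We allow $D=\infty$, in which case $\RR^D$ stands for a separable Hilbert space.

We consider two designs. In the \emph{grid design}, $n^{1/d}$ is an integer and the sites form the set $n^{-1/d}\{1,\dots,n^{1/d}\}^d$. In the \emph{random design}, the sites are i.i.d.\ with a density at least $p_{\min}>0$ on $U$. Given the sites, the responses are independent and $y_i$ has law $P_{x_i}$. With $F_x$ and $f$ as in \eqref{eq:f}, we assume the following.
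\begin{itemize}
\item[(A1)] The known loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz. Both $\ell$ and its subgradient $\psi$ are jointly measurable.
\item[(A2)] $F_x(q)-F_x(f(x))\ge\mu\|q-f(x)\|^2$ for all $x\in U$ and $\|q-f(x)\|\le1$.
\item[(A3)] $f\in\C^k$, and $\|\partial^\alpha f\|\le1$ on $U$ for $|\alpha|\le k$.
\end{itemize}
The unit bounds are a normalization, and they force $\mu\le1$. For a scalar median, (A2) holds if the conditional density is bounded below near the median. In the LAD model we do not assume that $\ip a{f(x)}$ is the conditional median of $b$ given $(a,x)$.

For a given loss and design, the \emph{minimax error} $\Err_n(\eps)$ is the infimum of all $e$ for which some estimator satisfies $\Pr(\|\widehat T_n-T(f)\|>e)\le\eps$ for every family $(P_x)$ obeying (A2) and (A3).

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $k,d,L,\mu,p_{\min}$, and on the constant $\Theta$ below when it is present. They never depend on $D$, $n$ or $\eps$.

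\subsection{The main theorems}

We start with the upper bound. Set
\begin{equation}\label{eq:nu}
\nu=\begin{cases}
1&\text{if $D=1$, or if every $F_x$ has a $\Theta$-Lipschitz gradient,}\\
3/2&\text{if }\ell(q,y)=\|y-q\|,\\
2&\text{in general,}
\end{cases}
\end{equation}
using the smallest value that applies. Define
\[
\omega_n=\begin{cases}
0&\text{if $d<2k$ or $\nu=1$,}\\
\big(\ln^2(en)/n\big)^{\frac1{2k+d}}&\text{if $d=2k$ and $\nu>1$,}\\
n^{-\frac{1}{2k+d+(\nu-1)(d-2k)}}&\text{if $d>2k$ and $\nu>1$.}
\end{cases}
\]
For $\nu=2$ the last expression is $n^{-1/(2d)}$.

\begin{Theorem}\label{thm:upper}
Assume (A1)--(A3) and either design, and let $1\le D\le\infty$. There are constants $C_0,J_0,C$, independent of $D$, such that for every $n$ and $\eps\in(0,1)$, Algorithm \ref{alg:main} with
\[
h=C_0\Big[\Big(\frac{\ln(e/\eps)}{n}\Big)^{\frac1{2k+d}}+\omega_n\Big],\qquad J=J_0+\Big\lceil(\nu-1)\log_2\frac1h\Big\rceil
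\]
satisfies
\[
\Pr\big(\|\widehat T_n-T(f)\|>Ch^{k-m}\big)\le\eps .
\]
\end{Theorem}

In particular, Stone's rate holds for scalar targets, and for smooth expected losses in any dimension. The next theorem shows that the term $n^{-1/(2d)}$ cannot be avoided in general.

\begin{Theorem}\label{thm:lower}
There is an absolute constant $\mu_0>0$ with the following property. Let $\mu\le\mu_0$, let $n$ be large enough, and let $e^{-n}\le\eps\le1/20$. For the LAD loss \eqref{eq:lad} with $D=2$,
\begin{equation}\label{eq:lower}
\Err_n(\eps)\ge c\Big[\Big(\frac{\ln(1/\eps)}{n}\Big)^{\frac{k-m}{2k+d}}+\iota_n\,n^{-\frac{k-m}{2d}}\Big],
\end{equation}
where $\iota_n=1$ for the grid design and $\iota_n=(\ln n)^{-5/4}$ for uniform random sites. For $2<D\le\infty$ the same bound holds for the loss
\begin{equation}\label{eq:ext}
\tfrac12|b-a_1q_1-a_2q_2|+\tfrac12\|(q_3,q_4,\dots)\|.
\end{equation}
For $D=1$ and the loss $|y-q|$, the bound holds with its first term only.
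\end{Theorem}

Combining the two theorems gives the following.

\begin{Corollary}\label{cor}
Let $2\le D\le\infty$, and take the loss, $\mu$, $n$ and $\eps$ as in Theorem \ref{thm:lower}. For the grid design and $d\ne2k$,
\[
\Err_n(\eps)\asymp\Big(\frac{\ln(1/\eps)}{n}\Big)^{\frac{k-m}{2k+d}}+n^{-\frac{k-m}{2d}},
\]
with constants independent of $D$. No loss satisfying (A1) has a minimax error of larger order. For $d=2k$, or for uniform random sites, both statements hold up to powers of $\ln n$.
\end{Corollary}

Thus, for $d>2k$, lowering $\eps$ to $\exp(-n^{(d-2k)/(2d)})$ does not change the order of the error. Splitting the sample and taking a median, as in \cite{AS}, would multiply both terms by a power of $\ln(1/\eps)$.

The failure of Stone's rate is not special to the loss \eqref{eq:lad}.

\begin{Theorem}\label{thm:median}
Let $\ell(q,y)=\|y-q\|$, $2\le D\le\infty$ and $T(f)=f(\xi)$. If $\mu$ is below an absolute constant and $n$ is large enough, then
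\[
\Err_n(1/20)\ge\begin{cases}c\,n^{-\frac{2k}{3d}}&\text{for the grid design,}\\[2pt] c\,n^{-\frac{4k}{5d+4k}}&\text{for uniform random sites.}\end{cases}
\]
Both rates are polynomially slower than $n^{-\frac k{2k+d}}$ when $d>4k$.
\end{Theorem}

For this loss, Theorem \ref{thm:upper} gives Stone's rate when $d<2k$ and the rate $n^{-\frac{2k}{3d+2k}}$ when $d>2k$. We leave its exact exponent for $d>2k$ open.

Finally, the standard estimator is polynomially suboptimal even when $d<2k$.

\begin{Proposition}\label{prop:lpm}
Take the LAD loss with $D=2$, uniform random sites, $\mu\le\mu_0$ and $n$ large enough. For every deterministic bandwidth $h\in(0,1]$ there is a family $(P_x)$ satisfying (A2) and (A3) under which the estimator \eqref{eq:lpm} obeys
\[
\Pr\big(\|\pi^*(\xi)-f(\xi)\|\ge c\,n^{-\frac{k}{2k+2d}}\big)\ge\tfrac14 .
\]
\end{Proposition}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

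Taylor's theorem, Markov's inequality for polynomials and the bound by the Lebesgue constant hold for $\RR^D$-valued functions with the scalar constants. This is seen by pairing with a unit vector, as in \cite{AS}.

Let $f_W$ be the Taylor polynomial of $f$ of degree $k-1$ at the centre of $W$. There is $C_1=C_1(k,d)\ge1$ such that $\|\partial^\alpha(f-f_W)\|\le C_1h^{k-|\alpha|}$ on $W$ for $|\alpha|<k$. We set $A=4(\Lambda+1)C_1$. If $Ah^k>1$, the algorithm returns zero and the theorem follows from (A3). So assume $Ah^k\le1$.

Suppose that $\pi\in\Pi_{k-1}^{d\to D}$ and
\begin{equation}\label{eq:inv}
\sup_W\|f-\pi\|\le R,\qquad Ah^k\le R\le1 .
\end{equation}
Markov's inequality, applied to $f_W-\pi$, gives
\begin{equation}\label{eq:der}
\sup_W\|\partial^\alpha(f-\pi)\|\le C(k,d)\,Rh^{-|\alpha|},\qquad|\alpha|<k .
\end{equation}
We show that one round of Algorithm \ref{alg:main} halves the bound in \eqref{eq:inv} with high probability. Throughout, we condition on the sites and on the earlier rounds.

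\paragraph{A comparison function.}
Fix a block $B$ and put $g=f-\pi$. Let $g_Q$ be the Taylor polynomial of $g$ of degree $k-1$ at $x_Q$, and let $w^*$ equal $g_Q$ on each cube $Q$ of generation $J$. With $Q'$ denoting the parent of $Q$,
\[
w^*=g(x_B)+\big(g_B-g(x_B)\big)+\sum_{Q:\,j(Q)\ge1}(g_Q-g_{Q'})\mathbf 1_Q .
\]
So $w^*$ has the form \eqref{eq:w}, with $\theta^*=g(x_B)$ and some coefficients $v^*_{Q,\alpha}$. Note that $\|\theta^*\|\le R$.

The non-zero coefficients of generation zero are $(\beta h)^{|\alpha|}\partial^\alpha g(x_B)/\alpha!$ with $|\alpha|\ge1$, and they are $\OO(\beta R)$ by \eqref{eq:der}. Those of generation $j\ge1$ are $h_j^{|\alpha|}\partial^\alpha(g-g_{Q'})(x_Q)/\alpha!$. They are $\OO(h_j^k)$, because $g$ and $f$ have the same derivatives of order $k$. Hence we can fix $C_2=C_2(k,d)$ so that
\[
\|v^*_{Q,\alpha}\|\le r_{j(Q)},\qquad\sup_B\|w^*-g\|\le C_2h_J^k .
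\]
We have $\sum_jr_j\le2C_2\beta R$. Fix $\beta$ so small that the blocks are disjoint subsets of $W$ and
\begin{equation}\label{eq:small}
M\sum_{j}r_j\le\rho .
\end{equation}
Also $h_J\le2^{-J_0}h^\nu$ and $\rho\ge h^k/(20\Lambda)$. With $\mu_1\le1$ the constant of Lemma \ref{lem:dir} below, fix $J_0$ so large that
\begin{equation}\label{eq:approx}
\sup_B\|w^*-g\|\le\mu_1\rho^\nu\le\rho .
\end{equation}

\paragraph{One pass.}
Let $V_i$ be the value, after $i$ steps of Algorithm \ref{alg:pass}, of
\[
V=\|\theta-\theta^*\|^2+\sum_{Q,\alpha}\lambda_{j(Q)}^{-1}\|v_{Q,\alpha}-v^*_{Q,\alpha}\|^2 .
\]
By \eqref{eq:par}, the sum is always at most $\sum_jM2^{jd}(2r_j)^2/\lambda_j=\rho^2$. In particular $V_0\le2R^2$. The projections do not increase the distances to the starred coefficients. Expanding the squares and using $\|\psi_i\|\le1$ and $|e_{Q,\alpha}|\le1$, we get
\[
V_i\le V_{i-1}+Z_i,\qquad Z_i=-2\eta\ip{\psi_i}{w(x_i)-w^*(x_i)}+\eta^2K ,
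\]
where $w$ is the function before step $i$ and
\begin{equation}\label{eq:K}
K=1+M\sum_j\lambda_j=1+\frac{4M^2S^2}{\rho^2}\le C\Gamma^2,\qquad\Gamma=\sum_{j=0}^J2^{j(d/2-k)} .
\end{equation}
Assume for now that
\begin{equation}\label{eq:need}
NR^2\ge C_3\Gamma^2
\end{equation}
for a large constant $C_3$. Since $\eta$ is a constant multiple of $1/N$, this gives $\eta K\le\mu\rho^2/2$ and $7\eta R\le\rho^2$.

By \eqref{eq:small}, the vector $w(x)-w^*(x)$ is within $2\rho$ of $\theta-\theta^*$ for every $x\in B$. So its norm is at most $3R$, and $|Z_i|\le7\eta R$.

Suppose that $V_{i-1}\ge17\rho^2$. Then $\|\theta-\theta^*\|\ge4\rho$, and so $\|w(x_i)-w^*(x_i)\|\ge2\rho$. Put $q=\pi(x_i)+w(x_i)$ and $u=\pi(x_i)+w^*(x_i)$. By \eqref{eq:approx} we have $\|q-f(x_i)\|\ge\rho$ and $\|u-f(x_i)\|\le\mu_1\rho^\nu$. Lemma \ref{lem:dir} therefore yields
\[
\EE(Z_i\mid y_1,\dots,y_{i-1})\le-\eta\mu\rho^2+\eta^2K\le-\tfrac12\eta\mu\rho^2 .
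\]
We apply Lemma \ref{lem:drift} with $b_1=7\eta R$, $b_2=\eta\mu\rho^2/2$, $v=17\rho^2$ and $s=7\rho^2$. Here $Nb_2=4R^2\ge2V_0$, and $ts\ge cNR^2\ge2$ if $C_3$ is large. Since $v+b_1+s\le25\rho^2$ and $5\rho=R/(4\Lambda)$, we obtain
\begin{equation}\label{eq:block}
\Pr\Big(\|\theta_B-g(x_B)\|>\frac R{4\Lambda}\Big)\le6e^{-cNR^2}.
\end{equation}

If no block fails, the updated polynomial differs from $f_W$ by at most $R/(4\Lambda)+C_1h^k$ at each node. Its distance from $f$ on $W$ is then at most $R/4+(\Lambda+1)C_1h^k\le R/2$, as required.

\paragraph{Counting the samples.}
We have $2^J\le Ch^{1-\nu}$. Hence $\Gamma\le C$ if $d<2k$ or $\nu=1$. If $d=2k$ then $\Gamma\le C\ln(en)$, and if $d>2k$ then $\Gamma^2\le Ch^{-(\nu-1)(d-2k)}$. In each case the choice of $h$ gives
\begin{equation}\label{eq:budget}
nh^{2k+d}\ge C_4\big(\Gamma^2+\ln(e/\eps)\big),
\end{equation}
where $C_4$ can be made as large as we wish by increasing $C_0$.

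Every block satisfies $n_B\ge cnh^d$. On the grid this is deterministic. In the random design it fails with probability at most $Me^{-cnh^d}\le\eps/2$, by the Chernoff bound. The round with radius $R$ then has
\[
NR^2\ge c\,nh^{2k+d}\cdot\frac{R}{Ah^k},
\]
so \eqref{eq:need} holds. The first round starts with \eqref{eq:inv} by (A3). By \eqref{eq:block} and \eqref{eq:budget}, some round fails with probability at most
\[
6M\sum_{j\ge0}\exp(-c2^jnh^{2k+d})\le\eps/2 .
\]
Otherwise the final polynomial satisfies \eqref{eq:inv} with $R=Ah^k$, and \eqref{eq:der} gives $\|\widehat T_n-T(f)\|\le Ch^{k-m}$. \qed

\medskip
It remains to prove the two lemmas. The first is the only place where the cases in \eqref{eq:nu} are distinguished.

\begin{Lemma}\label{lem:dir}
Let $\Psi_x(q)=\EE(\psi(q,Y)\mid X=x)$. In each case of \eqref{eq:nu} there is $\mu_1\in(0,1]$, depending only on $\mu$ and $\Theta$, such that for $0<\rho\le1$,
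\[
\|q-f(x)\|\ge\rho,\quad\|u-f(x)\|\le\mu_1\rho^\nu\qquad\Longrightarrow\qquad\ip{\Psi_x(q)}{q-u}\ge\tfrac12\mu\rho^2 .
\]
\end{Lemma}

\begin{proof}
Write $f=f(x)$, $\Psi=\Psi_x(q)$ and $I=\ip\Psi{q-f}$. The vector $\Psi$ is a subgradient of $F_x$ at $q$, and $F_x$ increases along rays from $f$. So (A2) gives $I\ge F_x(q)-F_x(f)\ge\mu\rho^2$. It suffices to show that $\|\Psi\|\le CI\rho^{-\nu}$, since then $|\ip\Psi{u-f}|\le I/2$ for small $\mu_1$.

In general, $\|\Psi\|\le1\le I/(\mu\rho^2)$. If $D=1$, then $|\Psi|=I/|q-f|\le I/\rho$. If $\nabla F_x$ is $\Theta$-Lipschitz, co-coercivity of the gradient of a convex function gives $\|\Psi\|^2\le\Theta I\le\Theta I^2/(\mu\rho^2)$.

Now let $\ell(q,y)=\|y-q\|$. Put $s(y)=(f-y)/\|f-y\|$ for $y\ne f$. All expectations below are under $P_x$. Minimality of $f$ means that $\|\EE(s(Y)\mathbf 1_{Y\ne f})\|\le\Pr(Y=f)$. So we can choose $s(f)$ in the unit ball such that $\EE s(Y)=0$. Write $\psi=\psi(q,y)$ and $s=s(y)$. Then $q-y=\|q-y\|\psi$ and $f-y=\|f-y\|s$, and therefore
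\[
\ip{\psi-s}{q-f}=\big(\|q-y\|+\|f-y\|\big)\big(1-\ip\psi s\big)\ge\frac\rho2\|\psi-s\|^2 .
\]
Taking expectations gives $I\ge\rho\|\Psi\|^2/2$. Hence $\|\Psi\|^2\le2I^2/(\mu\rho^3)$.
\end{proof}

\begin{Lemma}\label{lem:drift}
Let $V_i\ge0$ and $Z_i$ be adapted to a filtration $(\mathcal F_i)$, with $V_0$ deterministic. Let $v\ge0$ and $0<b_2\le b_1$. Assume that $V_i\le V_{i-1}+Z_i$, that $|Z_i|\le b_1$, and that $\EE(Z_i\mid\mathcal F_{i-1})\le-b_2$ whenever $V_{i-1}\ge v$. Put $t=b_2/(3b_1^2)$. If $Nb_2\ge2V_0$ and $ts\ge2$, then
\[
\Pr(V_N\ge v+b_1+s)\le6e^{-ts}.
\]
\end{Lemma}

\begin{proof}
Let $U_i=(V_i-v-b_1)_+$. Let $\Phi(u)=e^{tu}-1-tu$ for $u\ge0$ and $\Phi(u)=0$ for $u<0$. If $V_{i-1}<v$, then $\Phi(U_i)=0$. Otherwise $\Phi(U_i)\le\Phi(U_{i-1}+Z_i)$. Since $tb_1\le1/3$, Taylor's formula then gives
\[
\EE(\Phi(U_i)\mid\mathcal F_{i-1})\le\Phi(U_{i-1})-tb_2(e^{tU_{i-1}}-1)+\tfrac12tb_2e^{tU_{i-1}} .
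\]
In both cases the conditional expectation is at most $(1-tb_2/2)\Phi(U_{i-1})+tb_2$. Iterating,
\[
\EE\,\Phi(U_N)\le e^{-Ntb_2/2}e^{tV_0}+2\le3 .
\]
The claim follows because $\Phi(s)\ge e^{ts}/2$ when $ts\ge2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We work with $D=2$. Padding $f$ with zeros turns each example into one for the loss \eqref{eq:ext}, with half the growth constant. It suffices to bound $\Err_n(\eps)$ below by each term of \eqref{eq:lower} separately.

We use the usual reduction to testing \cite[Chapter 2]{tsybakov}. Take two priors on families $(P_x)$, each giving probability at least $0.99$ to (A2) and (A3). Suppose that the values of $T(f)$ under the two priors are more than $2e$ apart, and that the two laws of the data are within $1/2$ in total variation. Then every estimator errs by more than $e$ with probability at least $1/4-0.01$ for some admissible family. So $\Err_n(\eps)\ge e$ for $\eps\le1/20$.

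\paragraph{Building blocks.}
Choose $\alpha_0$ with $|\alpha_0|=m$ and $c_{\alpha_0}\ne0$. Fix a smooth function $\phi_0$, supported in the unit ball, that equals a positive multiple of $x^{\alpha_0}$ near the origin and satisfies $|\partial^\alpha\phi_0|\le1/2$ for $|\alpha|\le k$. For $\Delta\in(0,1]$ put $H=\Delta^{1/k}$ and $\phi(x)=\phi_0((x-\xi)/H)$. Then
\begin{equation}\label{eq:bump}
|\partial^\alpha(\Delta\phi)|\le\tfrac12\quad(|\alpha|\le k),\qquad|L[\Delta\phi](\xi)|=c\,\Delta^{\frac{k-m}k}.
\end{equation}
Fix also a smooth $\chi\ge0$, supported in $(-1,1)^d$, with $\sum_{z\in\ZZ^d}\chi(\cdot-z)=1$. For a scale $\tau$ and i.i.d.\ coefficients $\sigma_z$, define
\begin{equation}\label{eq:field}
\zeta(x)=\sum_{z\in\ZZ^d}\sigma_z\,\chi(x/\tau-z).
\end{equation}
Each value $\zeta(x)$ involves at most $2^d$ coefficients, and $\zeta(\tau z)=\sigma_z$.

Let $p$ be the standard normal density and $G(u)=2\int_0^up$, so that $|G(u)|\le|u|$. Let $e_1,e_2$ be the coordinate vectors. We say that a law of $(a,b)$ has \emph{background with centre} $o\in\RR^2$ if it is a mixture in which, for $j=1,2$, a component of weight $1/4$ has $a=e_j$ and $b\sim N(o_j,1)$. The background contributes
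\[
\tfrac14\big(G(q_1-o_1),\,G(q_2-o_2)\big)
\]
to the gradient of the expected loss. If $\|o\|\le1$, this part of the expected loss is strongly convex on $\|q\|\le2$, with an absolute constant. The rest is convex. So there is an absolute $\mu_0$ such that (A2) holds with constant $2\mu_0$ for all such laws and their mixtures, provided that the minimizer lies in the unit ball.

For $|t|\le1/2$ and $|\kappa|\le1$, let $\mathsf Q(t,\kappa)$ be the law that has background with centre $(t,\kappa t)$ and, with the remaining probability $1/2$, has $a=\frac12(-\kappa,1)$ and $b=0$. All its components are minimized at $(t,\kappa t)$, so this point is its minimizer.

\paragraph{The first term.}
Compare $P_x=\mathsf Q(0,0)$ with $P_x=\mathsf Q(\Delta\phi(x),0)$, where $H=c(\ln(1/\eps)/n)^{1/(2k+d)}$. In both designs the Kullback--Leibler divergence between the laws of the data is at most $CnH^d\Delta^2$, which is at most $\frac12\ln(1/\eps)$ for small $c$. By \cite[Theorem 2.2]{tsybakov}, every test errs with probability at least $\sqrt\eps/4>\eps$ under one of the two. Now use \eqref{eq:bump}. For $D=1$, compare $N(0,1)$ with $N(\Delta\phi(x),1)$ in the same way.

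\paragraph{The second term on the grid.}
If $|t|\le\kappa$, the mixture $\frac12\mathsf Q(t,\kappa)+\frac12\mathsf Q(t,-\kappa)$ is minimized at the origin. Indeed, its background has gradient $(-G(t)/4,0)$ there, and the remaining part of its expected loss is
\[
\tfrac18\big(|q_2-\kappa q_1|+|q_2+\kappa q_1|\big)\ge\tfrac14\kappa|q_1| .
\]
Take $\tau=n^{-1/d}$, let the $\sigma_z$ be uniform random signs, and put $\Delta^2=c\tau^k$. Then $H\ge\tau$ for large $n$. The random family $P_x=\mathsf Q(\Delta\phi(x),\Delta\zeta(x))$ has
\[
f=(\Delta\phi,\ \Delta^2\phi\,\zeta),
\]
which satisfies (A3) if $c$ is small. The fixed family $\frac12\mathsf Q(\Delta\phi(x),\Delta)+\frac12\mathsf Q(\Delta\phi(x),-\Delta)$ has $f\equiv0$. The values of $\zeta$ on the grid are independent signs, so the two laws of the data are identical. By \eqref{eq:bump}, $\Err_n(\eps)\ge c\,n^{-(k-m)/(2d)}$.

\paragraph{The second term for random sites: construction.}
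Random sites come in clusters, so matching the law of a single response is no longer enough. We encode a sign $\omega\in\{-1,1\}$ in the phase of a fast oscillation of the response density, and let $\zeta$ scramble this phase.

Let the $\sigma_z$ be standard normal, and set
\[
n(4\tau)^d=e^{-3},\qquad\kappa^2=\frac{c_5\tau^k}{\sqrt{\ln n}},\qquad\Omega=C_5\ln n,\qquad\Delta=\frac\kappa{6\Omega},
\]
with $c_5$ small and $C_5$ large. Only $\OO(n)$ coefficients affect $\zeta$ on $U$. With probability $1-\OO(1/n)$ they are all bounded by $2\sqrt{\ln n}$, and then
\begin{equation}\label{eq:fomega}
f_\omega=(\omega\Delta\phi,\ \kappa^2\zeta)
\end{equation}
satisfies (A3).

For $|\gamma|\le1$, the function $p_\gamma(u)=p(u)(1+\gamma\sin\Omega u)$ is a probability density. Put
\[
G_\gamma(u)=2\int_{-\infty}^up_\gamma-1=G(u)-\gamma I(u),\qquad I(u)=2\int_u^\infty p(v)\sin(\Omega v)\,dv .
\]
Since $G$ is odd and $I$ is even, $G_{-\gamma}(-u)=-G_\gamma(u)$. Two integrations by parts give $I(u)=2p(u)\cos(\Omega u)/\Omega+\OO(\Omega^{-2})$, uniformly in $u$. Hence $I(u)\ge1/(3\Omega)$ for $|u|\le1/\Omega$ and large $n$. Define
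\[
u(x)=\frac{\Delta\phi(x)}\kappa,\qquad\gamma(x)=\frac{G(u(x))+G(\Delta\phi(x))/\kappa}{I(u(x))}.
\]
Then $|u(x)|\le1/(6\Omega)$ and $|\gamma(x)|\le6\Omega|u(x)|\le1$. Note that $\gamma(x)$ depends on neither $\omega$ nor $\zeta$.

The law $P_x^\omega$ has background with centre $(0,\kappa^2\zeta(x))$. In addition, for each $s\in\{-1,1\}$ it has a component of weight $1/4$ with
\[
a=\tfrac12(s\kappa,1),\qquad b=\tfrac12\kappa^2\tilde b,\qquad\tilde b-\zeta(x)\ \text{ of density }\ p_{\omega s\gamma(x)} .
\]
We call these two components \emph{tilted}. Their contribution to the gradient of $F_x$ is
\[
\frac18\sum_{s=\pm1}(s\kappa,1)\;G_{\omega s\gamma(x)}\Big(\frac{q_2+s\kappa q_1}{\kappa^2}-\zeta(x)\Big).
\]
At $q=f_\omega(x)$ the argument equals $\omega s\,u(x)$, and the last factor equals $\omega s\,G_{\gamma(x)}(u(x))$. Adding the background,
\[
\nabla F_x(f_\omega(x))=\frac\omega4\Big(\kappa\,G_{\gamma(x)}(u(x))+G(\Delta\phi(x)),\ 0\Big)=0
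\]
by the choice of $\gamma(x)$. So the minimizer is \eqref{eq:fomega}. By \eqref{eq:bump}, the first coordinates of $T(f_1)$ and $T(f_{-1})$ differ by at least
\[
c\,\Delta^{\frac{k-m}k}\ge c\,(\ln n)^{-5/4}\,n^{-\frac{k-m}{2d}} .
\]

\paragraph{The second term for random sites: the two laws are close.}
Join two sites if their sup-norm distance is less than $2\tau$. Let $N_0=\lceil\ln n\rceil$. Summing over labelled trees on $N_0$ sites, the probability that some connected component has at least $N_0$ sites is at most
\[
\binom n{N_0}N_0^{N_0-2}(4\tau)^{d(N_0-1)}\le en\,e^{-2(N_0-1)}=\OO(1/n).
\]
Condition on sites for which all components have at most $\ln n$ points. Condition also on the $a_i$, whose law depends on neither $\omega$ nor $\zeta$. Different components involve disjoint sets of coefficients $\sigma_z$, so their responses are independent.

Fix a component with $N$ sites. It involves $N'\le2^dN$ coefficients. Their average $\bar\sigma$ has law $N(0,1/N')$ and is independent of the differences $\sigma_z-\bar\sigma$, on which we condition as well. Since $\chi$ generates a partition of unity, $\zeta(x_i)=\bar\sigma+\zeta_i$ on the component, where the $\zeta_i$ are now fixed.

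Consider the auxiliary model in which $\gamma\equiv0$, and let $\mathsf p(b)$ be the density of the responses of the component in that model. There, each response is either independent of $\bar\sigma$ or a Gaussian measurement of $\bar\sigma$ with precision at most one. So the posterior of $\bar\sigma$ given $b$ is Gaussian, with variance
\[
v\ge\frac1{N'+N}\ge\frac1{(2^d+1)\ln n}.
\]
Write $\EE_b$ for expectation under this posterior. By Bayes' formula, the density of the responses under $\omega$ is
\[
\mathsf p(b)\;\EE_b\prod_{i\text{ tilted}}\Big(1+\omega s_i\gamma(x_i)\sin\big(\Omega(\tilde b_i-\zeta_i)-\Omega\bar\sigma\big)\Big).
\]
The product is a trigonometric polynomial in $\Omega\bar\sigma$, and the moduli of its coefficients sum to at most $2^N$. Changing the sign of $\omega$ shifts its argument by half a period, which leaves the constant coefficient unchanged. For every integer $j\ne0$ we have $|\EE_be^{\mathrm ij\Omega\bar\sigma}|\le e^{-\Omega^2v/2}$. Thus the two densities differ by at most
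\[
2^{N+1}e^{-\Omega^2v/2}\,\mathsf p(b)\le n^{-2}\,\mathsf p(b)
\]
if $C_5$ is large. We integrate over $b$ and over the conditioning, and sum over the at most $n$ components. The laws of the data under $\omega=1$ and $\omega=-1$ are then within $\OO(1/n)$ in total variation. This completes the proof. \qed

\medskip
The last argument did not use the support of $\phi$. Taking $\phi\equiv1/2$ shows that the lower bound $c(\ln n)^{-5/4}n^{-k/(2d)}$ applies to the first coefficient even when it is known to be constant in $x$. In particular, that constant cannot be estimated at the rate $n^{-1/2}$ when $d>k$.

\subsection{Proof of Theorem \ref{thm:median}}

For $w\in\RR^2$ with $\|w\|\le1/4$, let $\mathsf M(w)$ be the law that puts mass $1/5$ at the origin and mass $1/5\pm w_j/2$ at $\pm3e_j$, for $j=1,2$. This law is affine in $w$, and all five masses are bounded below.

The Hessian of $\|q-y\|$ is degenerate only in the direction of $q-y$, and the four outer points are not collinear. So these points contribute a strongly convex function on $\|q\|\le2$. The constant is absolute, by compactness, since a point $q$ and a direction span at most four dimensions together with $e_1,e_2$. This gives (A2) whenever the median lies in the unit ball.

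For $q$ near the origin in the plane of $e_1,e_2$, the gradient of this contribution lies in that plane. It has the form $g_0(q)-A_0(q)w$, where $g_0$ and the matrix $A_0$ are smooth, $g_0(0)=0$ and $A_0(0)$ is the identity. Two facts follow.
\begin{itemize}
\item[(i)] If $\|w\|\le1/5$, the median of $\mathsf M(w)$ is the origin.
\item[(ii)] For a unit vector $u$ of the plane and small $r\ge0$, the point $ru$ is the median of $\mathsf M(w)$ for
\[
w=A_0(ru)^{-1}\big(u/5+g_0(ru)\big)=u/5+\OO(r).
\]
\end{itemize}

Let $\phi_1$ be a smooth function with values in $[0,1]$, supported in the unit ball, with $\phi_1(0)=1$. In this proof put $\phi(x)=\phi_1((x-\xi)/H)$, and take $\zeta$ as in \eqref{eq:field} with uniform random signs. For small $\Delta$ define
\[
r(x)=\Delta\phi(x)^2,\qquad\vartheta(x)=C_6\sqrt\Delta\,\phi(x)\zeta(x),\qquad f=r\,(\cos\vartheta,\sin\vartheta).
\]
Let $P^\sigma_x=\mathsf M(w(x))$, with $w(x)$ given by (ii) for $u=(\cos\vartheta,\sin\vartheta)$. Its median is $f(x)$, and $\|f(\xi)\|=\Delta$.

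The variable $\zeta(x)$ is symmetric, with $|\zeta(x)|\le1$ and $\EE\zeta(x)^2\ge2^{-d}$. Using $\cos\vartheta\le1-\vartheta^2/3$ for $|\vartheta|\le1$, we get
\[
\|\EE w(x)\|\le\tfrac15\EE\cos\vartheta(x)+Cr(x)\le\tfrac15-\tfrac1{15}2^{-d}C_6^2\,r(x)+Cr(x)\le\tfrac15
\]
for a large $C_6$. By (i), the averaged family $\bar P_x=\EE P_x^\sigma=\mathsf M(\EE w(x))$ has median zero everywhere.

If $\tau\le H\le1$, the derivatives of $f$ of order at most $k$ are bounded by $C(\Delta H^{-k}+\Delta^{3/2}\tau^{-k})$. So (A3) holds for small $\Delta$ with
\[
H=C_7\Delta^{1/k},\qquad\tau=C_7\Delta^{3/(2k)}
\]
and a large $C_7$. For the grid design choose $\Delta$ so that $\tau=n^{-1/d}$. The data then have the same law under $\bar P$ as under the mixture of the $P^\sigma$. This gives the bound $c\,n^{-2k/(3d)}$.

For uniform sites, let $R_\sigma(x,y)=P_x^\sigma(y)/\bar P_x(y)-1$. This function has mean zero in $\sigma$, is bounded by $C\sqrt\Delta$, and vanishes where $\phi=0$. Let $\sigma'$ be an independent copy of $\sigma$, and put
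\[
\Sigma=n\int_U\sum_y\bar P_x(y)R_\sigma(x,y)R_{\sigma'}(x,y)\,dx .
\]
Under $\bar P$, the likelihood ratio of the mixture has second moment $\EE(1+\Sigma/n)^n\le\EE e^\Sigma$.

Split $\Sigma$ according to the cells $\tau(z+[0,1)^d)$. There are at most $C(H/\tau)^d$ non-zero terms. Each has mean zero, is bounded by $Cn\tau^d\Delta$, and depends only on the signs at the corners of its cell. So terms whose indices $z$ agree modulo $2$ are independent. H\"older's inequality over the $2^d$ classes and Hoeffding's lemma give
\[
\EE e^\Sigma\le\exp\big(Cn^2H^d\tau^d\Delta^2\big)\le\exp\big(Cn^2\Delta^{\frac{5d+4k}{2k}}\big).
\]
For $\Delta=c\,n^{-4k/(5d+4k)}$ with small $c$, this is at most $2$. The total variation distance is then at most $1/2$, and the reduction of Section \ref{sec:lower} applies. \qed

\subsection{Proof of Proposition \ref{prop:lpm}}

We use the laws $\mathsf Q(t,\kappa)$ of Section \ref{sec:lower}. Let $C_8$ be a large constant, and suppose first that $nh^{k+d}\ge C_8$.

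Fix a smooth function $\zeta_0$ on the unit cube, with values in $[-1,1]$, that equals $1$ on one open set and $-1$ on another. Let $\zeta_W$ be its rescaling to $W$. Put $\kappa=h^{k/2}$, $\Delta=c_8\kappa$ and $P_x=\mathsf Q(\Delta,\kappa\zeta_W(x))$. Taking $\zeta_0$ compactly supported in the open cube, we extend $\zeta_W$ by zero to $U$. Then $f=(\Delta,c_8h^k\zeta_W)$ satisfies (A3) for small $c_8$.

Let $N$ be the number of sites in $W$. By convexity, the objective of \eqref{eq:lpm} at $\pi=(\pi_1,\pi_2)$ exceeds its value at zero by at least
\begin{equation}\label{eq:lpmlow}
\frac12\sum_{i:\,b_i=0}\big|\pi_2(x_i)-\kappa\zeta_W(x_i)\pi_1(x_i)\big|-\sum_{i:\,b_i\ne0}\operatorname{sign}(b_i)\ip{a_i}{\pi(x_i)},
\end{equation}
where both sums run over sites in $W$.

By the choice of $\zeta_0$, the expression $\int|\pi_2-\zeta_0\pi_1|$ is a norm on pairs of polynomials of degree less than $k$. We apply the uniform law of large numbers on its unit sphere to the rescaled pair $(\kappa\pi_1,\pi_2)$. It shows that, with probability at least $0.9$ once $N$ exceeds a constant, the first sum in \eqref{eq:lpmlow} is at least $cN\kappa\sup_W\|\pi\|$ for all $\pi$.

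The second sum is linear in $\pi$. In the rescaled monomial basis its coefficients have means $\OO(N\Delta)$ and variances $\OO(N)$. So with probability at least $0.9$ it is bounded by $C(N\Delta+\sqrt N)\sup_W\|\pi\|$ for all $\pi$.

Finally, $N\ge nh^d/2\ge C_8/(2\kappa^2)$ with probability at least $0.9$. For small $c_8$ and large $C_8$, these three events make \eqref{eq:lpmlow} positive for every $\pi\ne0$. Then $\pi^*=0$, and the error is at least $\Delta\ge c\,n^{-k/(2k+2d)}$.

Now suppose that $nh^{k+d}<C_8$, so that $nh^d\le Cn^{k/(k+d)}$. Compare the constant families $\mathsf Q(0,0)$ and $\mathsf Q(\Delta,0)$ with $\Delta=c\,n^{-k/(2k+2d)}$. The estimator uses only the samples in $W$, and the Kullback--Leibler divergence between their laws is at most $nh^d\Delta^2\le1/2$ for small $c$. By Pinsker's inequality, the estimator errs by at least $\Delta/2$ with probability at least $1/4$ under one of the two families. \qed

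\end{document}
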